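\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}

\title{A Short Proof of Full Efficiency for Weighted Likelihood Based on Distribution Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the main asymptotic theorem of Majumder et al.\ (2021) on weighted likelihood estimation. The argument rests on the variance of a binomial variable and the Cauchy--Schwarz inequality, and it covers discrete and continuous models together. The same estimates yield consistency and full efficiency under Cram\'er's conditions for maximum likelihood. This step does not differentiate the weights, and it allows for the jumps of the estimating function.

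\medskip\noindent\textbf{Keywords:} Asymptotic efficiency, Hellinger distance, Robustness, Weighted likelihood.
\end{abstract}

\section{Introduction}

We study a robust estimator that multiplies each term of the likelihood equation by a weight, which is small when the empirical and model tail probabilities at that observation disagree. Our aim is to show, as simply as possible, that this costs no efficiency when the model is correct.

Suppose that $X_1,\dots,X_n$ are independent draws from $F_{\theta_0}$, a member of a family $\{F_\theta\}$ of distributions on the line with a scalar parameter. The densities $f_\theta$ may be taken with respect to any $\sigma$-finite measure $\mu$. Write $\nabla$ and $\nabla_2$ for the first two derivatives in $\theta$, and $u_\theta=\nabla\log f_\theta$ for the score. A weighted likelihood estimator (WLE) is a root of
\begin{equation}\label{eq:wle}
\Psi_n(\theta):=\avg w_\theta(X_i)\,u_\theta(X_i)=0 .
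\end{equation}

Equations of this type go back to Green (1984) and Field and Smith (1994). Markatou et al.\ (1997, 1998), building on Lindsay (1994), obtained fully efficient estimators from weights that compare densities. Biswas et al.\ (2015) proposed comparing distribution functions instead. The theory for that proposal is due to Majumder et al.\ (2021). Their main asymptotic result, Theorem 3 of that paper, describes $\Psi_n$ and its first two derivatives, and they deduce efficiency by a Taylor expansion.

The closest later work known to us is that of Agostinelli et al.\ (2025), who prove the same three assertions for residuals based on data depth. Their approach uses a uniform rate of convergence for the empirical depth. It also stabilizes the residual by raising its denominator to a power $\alpha<3/4$. The residual considered here corresponds to $\alpha=1$ and does not tend to zero uniformly.

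Our proof needs no uniform convergence. An observation with tail probability $q$ loses, in expectation, at most a constant times $\min\{1,1/(nq)\}$ of its weight, and such a loss is negligible against any square integrable score. Moving $\theta$ to a point at Hellinger distance $t$ from $\theta_0$ adds a loss of the same form, with $t^2$ in place of $1/n$. One inequality therefore gives both the theorem of Majumder et al.\ and the limit law of the estimator.

The three-part form of the theorem, and the domination argument for its last part, come from the earlier weighted likelihood literature and follow Cram\'er (1946). The binomial variance of the residual also appears, as motivation, in Agostinelli et al.\ (2025). Working with square roots is a familiar device from Beran (1977) and Lindsay (1994), and the bound on Hellinger distance by Kullback--Leibler divergence is classical.

Section~\ref{sec:def} recalls the method, and Section~\ref{sec:theory} contains the theorems and their proofs. Section~\ref{sec:example}, which the proofs do not use, shows by an example why the weight at the model median needs care. Section~\ref{sec:conc} concludes.

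\section{The Residual Function and the Weight Function}\label{sec:def}

\subsection{The Residual Function}

Put $F_\theta(x)=\Prob_\theta(X\le x)$ and $S_\theta(x)=\Prob_\theta(X\ge x)$, and let $F_n$ and $S_n$ be their empirical versions. The lower and upper residuals are
\[
\tau^-_{n,\theta}(x)=\frac{F_n(x)}{F_\theta(x)}-1,\qquad
\tau^+_{n,\theta}(x)=\frac{S_n(x)}{S_\theta(x)}-1 .
\]
The residual $\tau_{n,\theta}(x)$ is the lower one if $F_\theta(x)<1/2$ and the upper one if $F_\theta(x)>1/2$. This is the case $p=1/2$ of Majumder et al., for which their theory is stated. When $F_\theta(x)=1/2$ we say that $x$ is \emph{at the median}. Their definition then lists both formulas, and we allow either.

\subsection{The Weight Function}

The weight is $w_\theta(x)=H(\tau_{n,\theta}(x))$ for a function $H$ with maximum $H(0)=1$. Since the formula for the residual changes at the median, $\Psi_n$ can jump as $\theta$ varies. Derivatives of $H(\tau_{n,\theta}(x))$ always refer to the formula in use at the given $\theta$. When solving \eqref{eq:wle}, we also allow an observation at the median to take any weight between $H(\tau^-_{n,\theta})$ and $H(\tau^+_{n,\theta})$. This amounts to the usual convention that a jump across zero counts as a root.

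\section{Theoretical Properties of the Weighted Likelihood Estimator}\label{sec:theory}

\subsection{Regularity Conditions}

Expectations are taken under $\theta_0$. Let $N$ be an open interval of length at most one containing $\theta_0$, and let $M$ be a function with $\E M(X)<\infty$.

\begin{enumerate}
\item[(A1)] $H:(-1,\infty)\to[0,1]$ is twice differentiable, with $H(0)=1$ and $H'(0)=0$.
\item[(A2)] For $\theta\in N$ the densities have a common support, on which $u_\theta$ is twice differentiable in $\theta$ and $|\nabla_2u_\theta|\le M$. Also $\E u_{\theta_0}=0$, and $I(\theta_0)=\E u_{\theta_0}^2=-\E\nabla u_{\theta_0}$ is finite and positive.
\item[(A3)] $(1+\tau)H'(\tau)$ and $(1+\tau)^2H''(\tau)$ are bounded.
\item[(A4)] $F_\theta(x)$ and $S_\theta(x)$ are twice differentiable in $\theta\in N$. Let $v_\theta$ be $\nabla\log F_\theta$ or $\nabla\log S_\theta$, according to the residual in use. Then $|v_\theta\nabla u_\theta|$, $|v_\theta^2u_\theta|$ and $|u_\theta\nabla v_\theta|$ are at most $M$ for $\theta\in N$.
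\end{enumerate}

Condition (A1) is part of the definition of a weight function in Majumder et al., and (A2) is the Cram\'er condition for the unweighted equation. Conditions (A3) and (A4) bound the terms that arise when a summand of $\Psi_n$ is differentiated twice. They are used only for the two assertions about derivatives.

Majumder et al.\ give their conditions (C1)--(C6) and their proofs in an online supplement that was not available to us, so we have not compared the two lists item by item. Conditions (A3) and (A4) are the counterparts of the weight and domination conditions of Agostinelli et al.\ (2025). We do not need the second moments of $\nabla u_{\theta_0}$ and $v_{\theta_0}u_{\theta_0}$ assumed there, nor any smoothness in $x$.

All four weight families of Majumder et al.\ satisfy (A1) and (A3). With $y=1+\tau$, the first three have the form $\{y^b\exp(1-y^b)\}^a$ with $a>0$ and $b\ne0$. The fourth is proportional to $y^a(1+cy)^{-b}$ with $0<a<b$ and $c>0$. These functions stay bounded when $y\,d/dy$ is applied once or twice.

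By (A1) there is a constant $K$ such that
\begin{equation}\label{eq:H}
0\le 1-H(\tau)\le K\min\{1,\tau^2\}.
\end{equation}
This follows from Taylor's formula near zero and from boundedness elsewhere. By the common support, almost surely $F_\theta(X_i)$ and $S_\theta(X_i)$ are positive for all $\theta\in N$, so the residuals are well defined.

\subsection{The Size of the Residuals}

\begin{lemma}\label{lem:tail}
Let $X$ have any distribution on the line, and put $q(x)=\min\{\Prob(X\le x),\Prob(X\ge x)\}$. For every measurable $g\ge0$ and all $t,L\ge0$,
\[
\E\Big[g(X)\min\Big\{1,\frac{t^2}{q(X)}\Big\}\Big]
\le 7Lt^{3/2}+2t\,\big(\E[g(X)^2\one_{\{g(X)>L\}}]\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Each of the two tail probabilities, evaluated at $X$, is at most $s$ with probability at most $s$. Hence $\Prob(q(X)\le s)\le2s$, and $Z=\min\{1,t^2/q(X)\}$ satisfies $\Prob(Z>z)\le 2t^2/z$. A probability is at most its power $3/4$, so
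\[
\E Z\le\int_0^1(2t^2/z)^{3/4}\,dz\le7t^{3/2},\qquad
\E Z^2=\int_0^12z\,\Prob(Z>z)\,dz\le4t^2 .
\]
Now use $gZ\le LZ+g\one_{\{g>L\}}Z$ and apply the Cauchy--Schwarz inequality to the last term.
\end{proof}

From now on $q=\min\{F_{\theta_0},S_{\theta_0}\}$ and
\[
R_i=\min\big\{1,\ \tau^-_{n,\theta_0}(X_i)^2+\tau^+_{n,\theta_0}(X_i)^2\big\}.
\]

\begin{lemma}\label{lem:res}
Let $g\ge0$.
\begin{enumerate}
\item[(a)] If $\E g(X)^2<\infty$, then $\avg g(X_i)R_i=o_p(n^{-1/2})$.
\item[(b)] If $\E g(X)<\infty$, then $\avg g(X_i)R_i^{1/2}=o_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $X_i=x$ and put $c=F_{\theta_0}(x)$. Then $nF_n(x)-1$ is binomial with parameters $n-1$ and $c$. If $nq(x)\ge1$, it follows that
\[
\E\big[\tau^-_{n,\theta_0}(X_i)^2\mid X_i=x\big]
=\frac{(1-c)^2+(n-1)c(1-c)}{(nc)^2}\le\frac{2}{nq(x)} .
\]
The same bound holds for the upper residual. Since $R_i\le1$, in all cases
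\begin{equation}\label{eq:cond}
\E[R_i\mid X_i]\le4\min\Big\{1,\frac1{nq(X_i)}\Big\}.
\end{equation}
Lemma~\ref{lem:tail} with $t=n^{-1/2}$ now gives
\[
\sqrt n\,\E[g(X_1)R_1]\le28Ln^{-1/4}+8\big(\E[g^2\one_{\{g>L\}}]\big)^{1/2}.
\]
Letting $n\to\infty$ and then $L\to\infty$ proves (a), by Markov's inequality. For (b), Jensen's inequality and \eqref{eq:cond} show that $\E[g(X_1)R_1^{1/2}]$ is at most $2\E[g\min\{1,(nq)^{-1/2}\}]$. This tends to zero by dominated convergence.
\end{proof}

\subsection{The Weighted Score and Its Derivatives}

We can now prove the theorem of Majumder et al. Put $\psi_i(\theta)=H(\tau_{n,\theta}(X_i))u_\theta(X_i)$ and
\[
A_n=\avg\psi_i(\theta_0),\qquad B_n=\avg\nabla\psi_i(\theta_0),\qquad C_n(\theta)=\avg\nabla_2\psi_i(\theta).
\]

\begin{theorem}\label{thm:main}
Under (A1)--(A4):
\begin{enumerate}
\item $\sqrt n\,\big|A_n-\avg u_{\theta_0}(X_i)\big|\to0$ in probability.
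\item $\big|B_n-\avg\nabla u_{\theta_0}(X_i)\big|\to0$ in probability.
\item $\sup_{\theta\in N}|C_n(\theta)|=O_p(1)$. In particular, $C_n(\theta')=O_p(1)$ for any $\theta'$ between $\theta_0$ and a WLE that lies in $N$ with probability tending to one.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:H}, the difference in part 1 is at most $K\avg|u_{\theta_0}(X_i)|R_i$. This is $o_p(n^{-1/2})$ by Lemma~\ref{lem:res}(a).

For the other parts put $H_1(\tau)=(1+\tau)H'(\tau)$ and $H_2(\tau)=(1+\tau)H_1'(\tau)$, which are bounded by (A3). Both residuals satisfy $\nabla\tau=-(1+\tau)v$. Omitting arguments, we obtain
\begin{align*}
\nabla\psi_i&=H\,\nabla u-H_1\,vu,\\
\nabla_2\psi_i&=H\,\nabla_2u-2H_1\,v\nabla u-H_1\,u\nabla v+H_2\,v^2u .
\end{align*}
The functions $1-H$ and $H_1$ are bounded, vanish at zero and are differentiable there. So both are $O(\min\{1,|\tau|\})$, and at $\theta_0$ the difference $|\nabla\psi_i-\nabla u|$ is at most a constant times $(|\nabla u|+|vu|)R_i^{1/2}$. Here $\nabla u$ is integrable, and so is $|vu|\le|u|+|v^2u|$. Part 2 follows from Lemma~\ref{lem:res}(b).

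Finally, $|\nabla_2\psi_i(\theta)|$ is at most a constant times $M(X_i)$ throughout $N$, which gives part 3.
\end{proof}

\subsection{Consistency and Asymptotic Normality}

Because $\Psi_n$ can jump, Theorem~\ref{thm:main} does not by itself justify a Taylor expansion of $\Psi_n$. We expand the unweighted score instead and bound the lost weight as before. Conditions (A3) and (A4) then play no role.

\begin{theorem}\label{thm:eff}
Under (A1) and (A2):
\begin{enumerate}
\item With probability tending to one, equation \eqref{eq:wle} has a root within $n^{-1/4}$ of $\theta_0$, for suitable weights at the median.
\item Let the weights at the median be chosen in any allowed way. If $\hat\theta_n$ is consistent and $\Psi_n(\hat\theta_n)=o_p(n^{-1/2})$, as holds for every consistent sequence of roots, then
\[
\sqrt n(\hat\theta_n-\theta_0)=\frac{1}{I(\theta_0)\sqrt n}\sum_{i=1}^nu_{\theta_0}(X_i)+o_p(1)
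\ \xrightarrow{\ \mathcal D\ }\ N\big(0,I^{-1}(\theta_0)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta_n=\theta_0+d_n$ be any random sequence with $d_n\to0$ in probability. We may assume that $\theta_n\in N$. Put $r_n=n^{-1/2}+|d_n|$ and $w_i=w_{\theta_n}(X_i)$. We shall show that
\begin{equation}\label{eq:lin}
\Psi_n(\theta_n)=\avg u_{\theta_0}(X_i)-I(\theta_0)\,d_n+o_p(r_n).
\end{equation}

\emph{Step 1: the change in the tail probabilities.} The integrable function $m=|\nabla u_{\theta_0}|+M$ bounds $|\nabla u_\theta|$ on $N$. Using $2(1-\sqrt y)\le-\log y$, Taylor's formula and $\E u_{\theta_0}=0$, we get
\[
\int\big(\sqrt{f_\theta}-\sqrt{f_{\theta_0}}\big)^2d\mu
=2\,\E\Big[1-\sqrt{f_\theta/f_{\theta_0}}\Big]
\le\E\log\frac{f_{\theta_0}}{f_\theta}\le(\theta-\theta_0)^2\,\E m .
\]
Put $t_n=|d_n|(\E m)^{1/2}$. The triangle inequality in $L^2$ of a half-line shows that $|\sqrt{F_{\theta_n}}-\sqrt{F_{\theta_0}}|\le t_n$ and $|\sqrt{S_{\theta_n}}-\sqrt{S_{\theta_0}}|\le t_n$ everywhere.

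\emph{Step 2: the lost weight.} For $a,b,c>0$ and $\eta=\max\{|a/c-1|,\ |\sqrt b-\sqrt c|/\sqrt a\}$, we have
\[
\min\{1,|a/b-1|\}\le8\min\{1,\eta\}.
\]
This is trivial if $\eta>1/8$. Otherwise $|\sqrt{c/a}-1|\le\eta$, so $y=\sqrt{b/a}$ satisfies $|y-1|\le2\eta\le1/4$, and $|y^{-2}-1|\le4|y-1|\le8\eta$.

Apply this to the values of $(F_n,F_{\theta_n},F_{\theta_0})$ and of $(S_n,S_{\theta_n},S_{\theta_0})$ at $X_i$. With $q_n=\min\{F_n,S_n\}$, Step 1 and \eqref{eq:H} give
\[
0\le1-w_i\le64K\Big(R_i+\min\Big\{1,\frac{t_n^2}{q_n(X_i)}\Big\}\Big).
\]
The bound holds for both residuals, and hence for every allowed weight at the median.

Let $g\ge0$ be square integrable. Lemma~\ref{lem:tail}, applied to the \emph{empirical} distribution, gives
\[
\avg g(X_i)\min\Big\{1,\frac{t_n^2}{q_n(X_i)}\Big\}
\le t_n\bigg[7Lt_n^{1/2}+2\Big(\avg g(X_i)^2\one_{\{g(X_i)>L\}}\Big)^{1/2}\bigg].
\]
The square bracket converges in probability to a limit that is arbitrarily small for large $L$. Together with Lemma~\ref{lem:res}(a), this yields
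\begin{equation}\label{eq:lost}
\avg(1-w_i)\,g(X_i)=o_p(r_n).
\end{equation}

\emph{Step 3: the expansion.} Since $|u_{\theta_n}|\le|u_{\theta_0}|+|d_n|(L+m\one_{\{m>L\}})$,
\begin{align*}
\Big|\Psi_n(\theta_n)-\avg u_{\theta_n}(X_i)\Big|
&\le\avg(1-w_i)\big(|u_{\theta_0}(X_i)|+L|d_n|\big)\\
&\qquad+|d_n|\,\avg m(X_i)\one_{\{m(X_i)>L\}} .
\end{align*}
By \eqref{eq:lost} with $g=|u_{\theta_0}|$ and $g=1$, and because $L$ is arbitrary, the left side is $o_p(r_n)$. By (A2), Taylor's formula and the law of large numbers,
\[
\avg u_{\theta_n}(X_i)=\avg u_{\theta_0}(X_i)-\{I(\theta_0)+o_p(1)\}d_n .
\]
This proves \eqref{eq:lin}.

\emph{Step 4: the two assertions.} For part 2, take $\theta_n=\hat\theta_n$ in \eqref{eq:lin}. Then $\{I(\theta_0)-o_p(1)\}|d_n|\le O_p(n^{-1/2})$, so $r_n=O_p(n^{-1/2})$. The claim follows from \eqref{eq:lin} and the central limit theorem.

For part 1, let $\underline\Psi(\theta)$ and $\overline\Psi(\theta)$ be the least and greatest values of $\Psi_n(\theta)$ over the allowed weights. By Scheff\'e's lemma, $F_\theta(x)$ and $S_\theta(x)$ are continuous in $\theta$, and hence so are both residuals. It follows that $\underline\Psi$ is lower semicontinuous and $\overline\Psi$ is upper semicontinuous.

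By \eqref{eq:lin}, with probability tending to one $\underline\Psi$ is positive at $\theta_0-n^{-1/4}$ and negative at $\theta_0+n^{-1/4}$. Let $\hat\theta_n$ be the first point of this interval at which $\underline\Psi\le0$. Approaching it from the left shows that $\overline\Psi(\hat\theta_n)\ge0$. So $\Psi_n(\hat\theta_n)=0$ for some allowed weights.
\end{proof}

If $\Psi_n$ is continuous near $\theta_0$, the root in part 1 is an ordinary one. In general, \eqref{eq:lin} shows that it satisfies $\Psi_n(\hat\theta_n)=o_p(n^{-1/2})$ under any fixed rule at the median.

\section{An Example Concerning the Median}\label{sec:example}

If the lower residual is always used at the median, a consistent sequence of exact roots need not exist, even under (A1)--(A4). Some convention such as that of Section~\ref{sec:def} is therefore necessary in part 1 of Theorem~\ref{thm:eff}.

Take $H(\tau)=e^{-\tau^2}$, $\theta_0=0$ and $N=(-1/8,1/8)$. Give the points $1,2,3$ the probabilities
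\[
\tfrac14-\theta,\qquad\tfrac14+\theta+\varepsilon(\theta),\qquad\tfrac12-\varepsilon(\theta),
\]
where $\varepsilon:\mathbb R\to[0,1/8]$ is smooth and $\varepsilon(0)=0$. Conditions (A1)--(A4) hold, and the law of the data does not depend on $\varepsilon$. The point $2$ is at the median exactly when $\theta$ lies in $E=\{\varepsilon=0\}$, and on this set $\varepsilon'=0$ as well.

Let $\Psi_n^-$ and $\Psi_n^+$ be the estimating functions for $\varepsilon\equiv0$ that use $\tau^-$ and $\tau^+$, respectively, at the point $2$. Let $\widetilde\Psi_n^+$ be the analogue of $\Psi_n^+$ for a given $\varepsilon$. All three functions are smooth. By Theorem~\ref{thm:main}, with probability tending to one each is strictly decreasing on $J_n=[-n^{-1/4},n^{-1/4}]$ and has exactly one root there. Write $\theta_n^\pm$ for the roots of $\Psi_n^\pm$.

If $\hat p_j$ are the sample proportions, Theorem~\ref{thm:eff} gives $\theta_n^\pm=(\hat p_2-\hat p_1)/2+o_p(n^{-1/2})$. At $\theta_n^+$, the residuals of the point $2$ therefore satisfy
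\[
\tau^-=2(\hat p_1+\hat p_2)-1,\qquad\tau^+=-\tau^-/3+o_p(n^{-1/2}).
\]
Since $\sqrt n\,\tau^-$ is asymptotically standard normal, the two weights differ with probability tending to one. As $u_\theta(2)\neq0$, we get $\Prob(\theta_n^-\ne\theta_n^+)\to1$. Also, with probability tending to one, both roots lie in $D_n=\{n^{-3/4}<|\theta|\le n^{-1/4}\}$.

Restrict $n$ to the numbers $2^{3^k}$, so that the sets $D_n$ are disjoint. The two roots have only finitely many possible values in $D_n$. Select each of these values independently with probability $1/2$. Averaging over the selection shows that there is a finite set $E_n\subset D_n$ with
\[
\Prob\big(\theta_n^+\in E_n,\ \theta_n^-\in D_n\setminus E_n\big)\ge\tfrac14-o(1).
\]
The set $E=\{0\}\cup\bigcup_nE_n$ is closed, so we can choose $\varepsilon$ with exactly this zero set.

Now use the lower residual at the median, and consider the displayed event, apart from a set of vanishing probability. On $E$ we have $\Psi_n=\Psi_n^-$, whose only root in $J_n$ lies outside $E$. Off $E$ we have $\Psi_n=\widetilde\Psi_n^+$. This function agrees with $\Psi_n^+$ on $E$, so its only root in $J_n$ is $\theta_n^+$, which lies in $E$. Thus $\Psi_n$ has no root in $J_n$ with probability at least $1/4-o(1)$. By part 2 of Theorem~\ref{thm:eff}, a consistent sequence of roots would lie in $J_n$ with probability tending to one, so there is none.

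\section{Conclusion}\label{sec:conc}

The efficiency of the WLE reduces to the bound \eqref{eq:lost} on the weight lost at the model. This bound uses only the quadratic inequality \eqref{eq:H} and the classical conditions for maximum likelihood. The conditions on derivatives of the weights are needed to describe $B_n$ and $C_n$, but not to obtain the limit law. As in Majumder et al.\ (2021), the results concern roots near the true parameter. Choosing among distant roots is a separate problem.

\begin{thebibliography}{99}

\bibitem{abbk} Agostinelli C, Basu A, Bertagnolli G, Kuchibhotla AK (2025) A weighted likelihood approach based on statistical data depths. arXiv:2507.16998

\bibitem{beran} Beran R (1977) Minimum Hellinger distance estimates for parametric models. Ann Stat 5:445--463

\bibitem{biswas} Biswas A, Roy T, Majumder S, Basu A (2015) A new weighted likelihood approach. Stat 4:97--107

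\bibitem{cramer} Cram\'er H (1946) Mathematical Methods of Statistics. Princeton University Press

\bibitem{field} Field C, Smith B (1994) Robust estimation: a weighted maximum likelihood approach. Int Stat Rev 62:405--424

\bibitem{green} Green PJ (1984) Iteratively reweighted least squares for maximum likelihood estimation, and some robust and resistant alternatives. J R Stat Soc B 46:149--192

\bibitem{lindsay} Lindsay BG (1994) Efficiency versus robustness: the case for minimum Hellinger distance and related methods. Ann Stat 22:1081--1114

\bibitem{majumder} Majumder S, Biswas A, Roy T, Bhandari SK, Basu A (2021) Statistical inference based on a new weighted likelihood approach. Metrika 84:97--120. arXiv:1610.07949

\bibitem{mbl97} Markatou M, Basu A, Lindsay BG (1997) Weighted likelihood estimating equations: the discrete case with applications to logistic regression. J Stat Plan Inference 57:215--232

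\bibitem{mbl98} Markatou M, Basu A, Lindsay BG (1998) Weighted likelihood equations with bootstrap root search. J Am Stat Assoc 93:740--750

\end{thebibliography}
\end{document}
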